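# A Quantitative View of Approximate Mirror Descent in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Policy Programming (DPP) and Trust-Region Policy Optimization (TRPO) are both regarded as approximations of Mirror Descent with the conditional entropy. We ask how far their iterates actually are from those of Mirror Descent in average-reward Markov decision processes (MDPs). Our main result is that DPP, started from the uniform policy with learning rate $\eta$, stays within distance $O\big(\sqrt{\ell\eta D\log|\mathcal A|}+\ell\eta D\big)$ of Mirror Descent in every MDP of diameter $D$, where $\ell$ is logarithmic in the number of iterations. The distance is the largest log-likelihood ratio per step along any stationary behavior. The bound needs no mixing or aperiodicity assumption and does not involve the number of states. Its general form, for arbitrary initial policies, is tight up to a constant, including the factor $\ell$. Evaluating policies more accurately destroys this guarantee. Exact TRPO can need exponentially many iterations at every constant learning rate, and every modified policy iteration scheme strictly between DPP and TRPO can converge to a suboptimal policy.

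## 1. Introduction

Average-reward reinforcement learning seeks a policy that maximizes the long-run reward per step. In a known MDP this is a linear program over stationary state-action distributions. Neu et al. (2017) showed that the negative conditional entropy is convex on this set, and that the associated Mirror Descent step amounts to solving regularized Bellman optimality equations. They interpreted two well-known methods as ways of avoiding this expensive step. DPP (Azar et al., 2012) makes one Bellman backup per iteration, while TRPO (Schulman et al., 2015) evaluates the current policy exactly. Neu et al. also tested modified policy iteration schemes that lie between the two.

Later work has mostly compared the rewards of these methods with the optimal reward. For DPP and its relatives, the bounds concern discounted problems and diverge as the discount factor tends to one (Azar et al., 2012; Geist et al., 2019; Vieillard et al., 2020). In the average-reward setting, the TRPO update converges when all policies mix uniformly (Even-Dar et al., 2009); see Li et al. (2022) and Arda and Eryilmaz (2026) for sharper rates. Lee and Ryu (2026) treat general chain structures by clipping the policies, with constants that depend on the clipping level. Roger et al. (2026) analyze regularized value iteration at a fixed temperature, assuming that the reference policy mixes.

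In this work, we take the word "approximation" literally: *is the $k$-th policy of either method close to the $k$-th policy of Mirror Descent?* One might expect TRPO to be the closer of the two, since it uses exact value functions. Indeed, in discounted MDPs its continuous-time limit is exactly the path of regularized optimal policies (Müller and Cayci, 2024). DPP seems to need its policies to mix quickly, so that its values can keep up with them.

We show that the opposite is true. DPP follows Mirror Descent in every communicating MDP, however slowly its policies mix, and we determine the worst-case error up to a constant. In particular, for small learning rates, a single run of DPP traces the optimal trade-off between reward and conditional entropy. To our knowledge, this is the first average-reward guarantee for DPP, and the first bound without mixing assumptions on the distance from any of these methods to Mirror Descent. We then show that no comparable bound holds for TRPO, or for any fixed number $m\ge2$ of backups per iteration.

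Our analysis starts by unrolling DPP into a recursion for cumulative values, as Azar et al. (2012) and Vieillard et al. (2020) do in the discounted case. Their next step is a contraction argument, which is unavailable here. We replace it by a monotonicity property that comes from the convexity of the Bellman operator, and then use the classical Tauberian device of recovering increments from their averages. Two other results are closely related. Hu et al. (2022) prove a bias towards high entropy for a discounted actor-critic method, by comparison with an optimal policy that is assumed to mix. Anchored value iteration (Lee and Ryu, 2025) solves the *unregularized* problem without mixing, at a somewhat better rate than the one we obtain as a corollary, but it does not concern the regularized path.

Section 2 defines the algorithms and Section 3 introduces the distance used to compare them. Section 4 presents the upper and lower bounds for DPP, and Section 5 treats the other methods. The proofs are in the appendices.

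**Notation.** We write $\langle\cdot,\cdot\rangle$ for the standard inner product and $\operatorname{sp}(v)=\max v-\min v$ for the span. Inequalities between functions hold pointwise.

## 2. Preliminaries on Mirror Descent in MDPs

We consider a finite MDP $(\mathcal X,\mathcal A,P,r)$ with $|\mathcal A|\ge2$ and rewards in $[0,1]$, and write $(Pv)(x,a)=\sum_yP(y|x,a)v(y)$. We make one assumption.

**Assumption 1.** *The diameter is at most $D$, where $D\ge1$: for any states $x,y$, some policy reaches $y$ from $x$ in at most $D$ steps in expectation.*

Let $\Delta$ be the set of distributions $\mu$ on $\mathcal X\times\mathcal A$ whose state marginal $\nu_\mu$ satisfies $\langle\mu,Pv\rangle=\langle\nu_\mu,v\rangle$ for all $v$. Set $\rho(\mu)=\langle\mu,r\rangle$ and $\rho^*=\max_{\mu\in\Delta}\rho(\mu)$. A policy $\pi$ with full support induces an irreducible chain. It therefore has a unique stationary distribution $\mu_\pi\in\Delta$, and we write $\rho(\pi)=\rho(\mu_\pi)$.

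Our results also cover the unichain MDPs studied by Neu et al. (2017). In such an MDP, the recurrent class of a full-support policy is closed under all actions, has finite diameter, and carries every $\mu\in\Delta$. We may simply restrict the MDP to that class.

With $\pi_\mu(a|x)=\mu(x,a)/\nu_\mu(x)$, the Bregman divergence of the negative conditional entropy between $\mu$ and $\mu_\pi$ is
$$D_C(\mu\|\pi)=\sum_{x,a}\mu(x,a)\log\frac{\pi_\mu(a|x)}{\pi(a|x)} .$$
It is nonnegative, and by irreducibility it vanishes on $\Delta$ only at $\mu_\pi$.

Fix a learning rate $\eta>0$ and an initial policy $\pi_0$ with full support, and let
$$L=\max_{x,a}\log\frac1{\pi_0(a|x)} .$$
For the uniform policy, $L=\log|\mathcal A|$. *Mirror Descent* starts from $\hat\pi_0=\pi_0$ and takes $\hat\pi_{k+1}$ to be the policy of
$$\arg\max_{\mu\in\Delta}\Big\{\rho(\mu)-\frac1\eta D_C(\mu\|\hat\pi_k)\Big\}.$$
All the approximate methods use the update
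$$\pi_{k+1}(a|x)\propto\pi_k(a|x)\,e^{\eta(r+PV_k)(x,a)},\tag{1}$$
and they differ only in the choice of $V_k$. *Exact TRPO* uses the unregularized value function of $\pi_k$. *DPP* uses $V_0=0$ and
$$V_{k+1}(x)=\frac1\eta\log\sum_a\pi_k(a|x)\,e^{\eta(r+PV_k)(x,a)},\tag{2}$$
so that $0\le V_k\le k$. Subtracting constants from $V_k$, as in relative value iteration, would not change the policies.

## 3. Approximate Mirror Descent: A view from the dual space

Both Mirror Descent and DPP can be described through the operators
$$T_s[v](x)=\log\sum_a\pi_0(a|x)\,e^{(s\eta r+Pv)(x,a)},\qquad s\in\mathbb R .$$
These are monotone in $v$, commute with the addition of constants, and are jointly convex in $(s,v)$. The following is the duality of Neu et al. (2017) in the form we need. Appendix A proves it under Assumption 1.

**Proposition 1.** *For each $k\ge0$ there is a function $u_k$ with $T_k[u_k]=u_k+\lambda_k$ and $\operatorname{sp}(u_k)\le D(k\eta+L)$, where*
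$$\lambda_k=\max_{\mu\in\Delta}\big\{k\eta\rho(\mu)-D_C(\mu\|\pi_0)\big\}\in[0,k\eta].\tag{3}$$
*The unique maximizer is $\mu_{\hat\pi_k}$, and*
$$\big\langle\mu,\log(\hat\pi_k/\pi_0)\big\rangle=k\eta\rho(\mu)-\lambda_k\qquad(\forall\mu\in\Delta).\tag{4}$$

For DPP, define the cumulative values $U_k=\eta\sum_{j\le k}V_j$. Multiplying the updates (1), with the normalizations (2), gives $\log(\pi_k/\pi_0)=k\eta r+PU_{k-1}-U_k$. Hence, for $k\ge1$,
$$U_k=T_k[U_{k-1}],\qquad\big\langle\mu,\log(\pi_k/\pi_0)\big\rangle=k\eta\rho(\mu)-\langle\nu_\mu,\eta V_k\rangle\quad(\forall\mu\in\Delta).\tag{5}$$
Thus Mirror Descent solves the Bellman equations of each $T_k$, whereas DPP applies each $T_k$ once.

The gradient of the negative conditional entropy at $\mu_\pi$ is $\log\pi$. We compare two full-support policies by comparing these gradients as linear functions on $\Delta$:
$$d(\pi,\pi')=\max_{\mu\in\Delta}\big|\big\langle\mu,\log(\pi/\pi')\big\rangle\big| .$$
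This is a metric that dominates both $D_C(\mu_\pi\|\pi')$ and $D_C(\mu_{\pi'}\|\pi)$. It also tests the policies on behaviors that neither is likely to produce. By (4) and (5), DPP satisfies
$$d(\pi_k,\hat\pi_k)=\max_{\mu\in\Delta}\big|\langle\nu_\mu,\eta V_k\rangle-\lambda_k\big| .\tag{6}$$

We will also use the sequence
$$g_k=k\eta\rho^*-\lambda_k=\min_{\mu\in\Delta}\big\{k\eta(\rho^*-\rho(\mu))+D_C(\mu\|\pi_0)\big\}.$$
As a minimum of nondecreasing affine functions of $k$, it is concave and nondecreasing. Moreover, $0\le g_k\le\min\{k\eta,L\}$. Together with (4), this shows that a policy with low reward must be far from Mirror Descent:
$$d(\pi,\hat\pi_k)\ge D_C(\mu_\pi\|\hat\pi_k)=D_C(\mu_\pi\|\pi_0)-k\eta\rho(\pi)+\lambda_k\ge k\eta\big(\rho^*-\rho(\pi)\big)-L.\tag{7}$$

## 4. Dynamic Policy Programming follows Mirror Descent

For $k\ge1$, let
$$\ell_k=\max\big\{1,\lceil\log_2(k\eta/L)\rceil\big\},\qquad\varepsilon_k=14\sqrt{\ell_k\eta DL}+25\,\ell_k\eta D .$$

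### 4.1 The upper bound

Our main result is the following.

**Theorem 1.** *Under Assumption 1, for every $\eta>0$ and $k\ge1$, DPP satisfies*
$$d(\pi_k,\hat\pi_k)\le\|\eta V_k-\lambda_k\|_\infty\le\varepsilon_k .$$

To follow Mirror Descent within $\varepsilon\le L$ up to inverse temperature $k\eta=t\ge2$, it is therefore enough to take $\eta$ of order $\varepsilon^2/(DL\log t)$. The theorem has several direct consequences.

**Corollary 1.** *For every $k\ge1$, the policy $\pi_k$ of DPP has the following properties.*

1. *It solves the regularized problem (3) exactly for a reward function $r'$ with $\|r'-r\|_\infty\le\varepsilon_k/(k\eta)$.*
2. *It is nearly the closest policy to $\pi_0$ for its reward: $D_C(\mu_{\pi_k}\|\pi_0)\le D_C(\mu\|\pi_0)+\varepsilon_k$ for every $\mu\in\Delta$ with $\rho(\mu)\ge\rho(\pi_k)$.*
3. *Its suboptimality is $\rho^*-\rho(\pi_k)\le\dfrac{8L}{k\eta}+\dfrac{32\ell_kD}{k}$.*
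4. *The next update stays in a trust region: $\|\log(\pi_{k+1}/\pi_k)\|_\infty\le\eta+2\varepsilon_k$.*

The proof, given in Appendix B, rests on two lemmas. The first says that the amount by which linear extrapolation overestimates the cumulative values never grows.

**Lemma 1.** *For each integer $s\ne0$, the quantity $\max_x\,(U_k+s\eta V_k-U_{k+s})(x)$ is nonincreasing in $k\ge|s|$.*

The second locates the average of $\eta V_k$ over a window of iterations.

**Lemma 2.** *For $0\le p<q$, with $S_q=2D(q\eta+L)$,*
$$\sum_{l=p+1}^q(l\eta\rho^*-g_q)-S_q\;\le\;U_q-U_p\;\le\;\sum_{l=p+1}^q(l\eta\rho^*-g_p)+S_q .$$

Lemma 2 alone would allow $V_k$ to oscillate inside the window. Lemma 1, applied with both signs of $s$, limits these oscillations. This is why periodic MDPs need no special treatment.

### 4.2 A matching lower bound

The square root of $\eta$ is unusual for a first-order discretization, and the factor $\ell_k$ may look like an artifact of the proof. Both are necessary.

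**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\eta\in(0,1]$, $D\ge1$, let $N\ge1$ be an integer, and let $b\ge C\big(N+N\eta D+\log(1/\eta)\big)$. Then there are an MDP of diameter at most $D$, an initial policy with $b\le L\le2b$, and an iteration $k$ with $N\le\ell_k\le N+4$, such that DPP satisfies*
$$d(\pi_k,\hat\pi_k)\ge c\,\varepsilon_k .$$

In the construction (Appendix C.1), the best trade-off between reward and divergence from $\pi_0$ changes at $N$ geometrically spaced times. Each change contributes an error of order $\sqrt{\eta DL/N}$, and these errors add up.

## 5. Algorithms with more accurate evaluation

We now turn to the methods that spend more effort on each value function.

### 5.1 Trust-Region Policy Optimization

The exact advantages of a slowly mixing policy can be exponentially large even when the diameter is small. A single update can then suppress the optimal action for exponentially many iterations. Reducing $\eta$ does not help, because it slows the recovery by the same factor.

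**Theorem 3.** *For every $n\ge2$ there is a deterministic MDP with $2n+1$ states, three actions and diameter at most $2n$ on which exact TRPO, started from the uniform policy with any $\eta>0$, satisfies*
$$\rho^*-\rho(\pi_k)\ge\frac14\quad\text{and}\quad d(\pi_k,\hat\pi_k)\ge\frac{k\eta}4-\log3\qquad\text{for all }k\le\frac{3^n}{12}.$$
*The same holds for a unichain MDP of this size with diameter at most $2n+1$.*

For instance, take $\eta=n^{-2}$ and $k=n^3$. The distance of DPP from Mirror Descent is then $O(\sqrt{(\log n)/n})$, while that of TRPO is $\Omega(n)$. Exponential lower bounds are known for softmax policy gradient (Li et al., 2021) and for Howard's policy iteration on deterministic MDPs (Zhong and Ye, 2026). Our example, given in Appendix C.2, needs only two standard combination locks.

### 5.2 Modified regularized policy iteration

The scheme that Neu et al. (2017) call ModRegPI-$m$ makes $m$ value updates per iteration. We formalize it as follows. It starts from $V_0=0$, uses the update (1), and obtains $V_{k+1}$ from $V_k$ by $m$ backups
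$$v(x)\leftarrow\sum_a\pi_{k+1}(a|x)\Big((r+Pv)(x,a)-\frac1\eta\log\frac{\pi_{k+1}(a|x)}{\pi_k(a|x)}\Big).$$
The case $m=1$ is DPP. The next result also holds if the logarithmic penalty is omitted from some or all of the backups.

**Theorem 4.** *For every integer $m\ge2$ and every $\eta>0$ there is a deterministic unichain MDP with $m$ states, diameter $m-1$ and $O(m+m/\eta)$ actions on which ModRegPI-$m$, started from the uniform policy, satisfies $\lim_k\big(\rho^*-\rho(\pi_k)\big)\ge1/4$.*

By (7), the distance from Mirror Descent then grows linearly in $k$. The proof (Appendix C.3) uses a cycle whose period equals the number of backups. This kind of obstruction is known for unregularized modified policy iteration (van der Wal, 1980). The theorem shows that arbitrarily strong regularization does not remove it.

## 6. Conclusion

We have measured how well the standard approximations of Mirror Descent approximate it. Within the family that runs from DPP to TRPO, only the cheapest member admits a guarantee like Theorem 1, and the worst-case error of DPP has order $\sqrt{\ell_k\eta DL}$ in the range covered by Theorem 2.

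Our results have three limitations. The metric $d$ controls log-likelihood ratios along stationary behaviors, and not each ratio separately. The lower bound for TRPO concerns a constant learning rate, and does not cover growing rates or a hard divergence constraint. Finally, we have assumed exact backups. Whether Theorem 1 extends to sampled transitions remains open.

## Appendix A. Auxiliary results

### A.1 Span bounds

We use the standard diameter argument (Jaksch et al., 2010). Suppose that $(Pv)(x,a)\le v(x)+\beta$ for all $x,a$, with $\beta\ge0$. Then $v(X_t)-\beta t$ is a supermartingale with bounded increments under any policy. Following a fastest policy from $x$ to $y$ and stopping on arrival gives $v(y)-v(x)\le D\beta$. Hence $\operatorname{sp}(v)\le D\beta$.

Keeping a single term in the sum that defines $T_k$ gives $T_k[v](x)\ge(Pv)(x,a)-L$ for $k\ge0$. Therefore
$$T_k[v]\le v+k\eta\quad\Longrightarrow\quad\operatorname{sp}(v)\le D(k\eta+L).\tag{8}$$
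For DPP we have $U_k\le U_{k-1}+k\eta$, so $T_k[U_k]\le T_k[U_{k-1}]+k\eta=U_k+k\eta$. Together with $U_0=0$, this gives
$$\operatorname{sp}(U_k)\le D(k\eta+L)\qquad(k\ge0).\tag{9}$$

Finally, linear-programming duality provides a function $h$ with $r+Ph\le\rho^*+h$. Since $Ph\le h+1$, we can shift $h$ so that
$$r+Ph\le\rho^*+h,\qquad0\le h\le D.\tag{10}$$

### A.2 The proof of Proposition 1

For $\gamma\in(0,1)$, the contraction $v\mapsto T_k[\gamma v]$ has a fixed point $v_\gamma$ with $0\le(1-\gamma)v_\gamma\le k\eta$. Since
$$T_k[\gamma v_\gamma]=\gamma v_\gamma+(1-\gamma)v_\gamma,$$
(8) gives $\operatorname{sp}(\gamma v_\gamma)\le D(k\eta+L)$. Along a sequence $\gamma\to1$, the functions $\gamma v_\gamma-\min\gamma v_\gamma$ converge to some $u_k$, and $(1-\gamma)v_\gamma$ converges to a constant $\lambda_k\in[0,k\eta]$. The limits satisfy $T_k[u_k]=u_k+\lambda_k$ and the span bound. For $k=0$, both are zero.

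It follows that $\tilde\pi_k=\pi_0\exp(k\eta r+Pu_k-u_k-\lambda_k)$ is a policy. It satisfies (4), because $\langle\mu,Pu_k\rangle=\langle\nu_\mu,u_k\rangle$ on $\Delta$. Consequently, for all $\mu\in\Delta$,
$$k\eta\rho(\mu)-D_C(\mu\|\pi_0)=\lambda_k-D_C(\mu\|\tilde\pi_k),$$
$$\eta\rho(\mu)-D_C(\mu\|\tilde\pi_k)=\lambda_{k+1}-\lambda_k-D_C(\mu\|\tilde\pi_{k+1}).$$
The first identity proves (3) and identifies its maximizer. The second shows by induction that $\hat\pi_k=\tilde\pi_k$. ∎

## Appendix B. The analysis of Dynamic Policy Programming

### B.1 The proof of Lemma 1

Let $M_k$ be the quantity in the lemma. Fix $k>|s|$ and a state $x$. The function
$$\varphi(\sigma)=T_{k+\sigma}[U_{k-1}+\sigma\eta V_{k-1}](x)$$
is convex on $\mathbb R$. By (5), $\varphi(0)=U_k(x)$ and $\varphi(-1)=T_{k-1}[U_{k-2}](x)=U_{k-1}(x)$. Outside $(-1,0)$, a convex function lies above the line through these two points. Hence
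$$U_k(x)+s\eta V_k(x)\le\varphi(s)\le T_{k+s}[U_{k-1+s}+M_{k-1}](x)=U_{k+s}(x)+M_{k-1},$$
where the second inequality uses the monotonicity of $T_{k+s}$. Maximizing over $x$ gives $M_k\le M_{k-1}$. ∎

### B.2 The proof of Lemma 2

Take $h$ from (10). For a fixed index $i$, let $Z_l=u_i+(l-i)\eta h$. Then
$$l\eta r+PZ_{l-1}=(i\eta r+Pu_i)+(l-i)\eta(r+Ph)-\eta Ph .$$
Using (10) and $T_i[u_i]=u_i+i\eta\rho^*-g_i$, we obtain
$$T_l[Z_{l-1}]\le Z_l+l\eta\rho^*-g_i\qquad(l\ge i),$$
$$T_l[Z_{l-1}]\ge Z_l+l\eta\rho^*-g_i-\eta D\qquad(l\le i).$$

For the upper bound, take $i=p$ and iterate the first inequality, starting from $U_p\le Z_p+\max(U_p-u_p)$. Since $Z_q\le u_p+(q-p)\eta D$, this gives
$$U_q-U_p\le\sum_{l=p+1}^q(l\eta\rho^*-g_p)+\operatorname{sp}(U_p-u_p)+(q-p)\eta D .$$

For the lower bound, take $i=q$. Then $Z_p\le u_q$, so $U_p\ge Z_p+\min(U_p-u_q)$. Iterating the second inequality gives
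$$U_q-U_p\ge\sum_{l=p+1}^q(l\eta\rho^*-g_q)-\operatorname{sp}(U_p-u_q)-(q-p)\eta D .$$
By (9) and Proposition 1, the error terms in either display total at most $D(p\eta+L)+D(q\eta+L)+(q-p)\eta D=S_q$. ∎

### B.3 The proof of Theorem 1

Let $e_k=\|\eta V_k-\lambda_k\|_\infty$. By (6), it suffices to bound $e_k$. Note that $e_k\le k\eta$, because $\eta V_k$ and $\lambda_k$ both lie in $[0,k\eta]$.

**A recursion for the error.** Fix an integer $w\ge1$. For $s\in\{w,-w\}$ and $k\ge w$, define
$$R_k=U_{k+s}-U_k-s\lambda_k-\tfrac12\eta\rho^*s(s+1).$$
We apply Lemma 2 and substitute $\lambda_k=k\eta\rho^*-g_k$.

- For $s=w$, the choice $(p,q)=(k,k+w)$ gives $-w(g_{k+w}-g_k)-S_{k+w}\le R_k\le S_{k+w}$.
- For $s=-w$, the choice $(p,q)=(k-w,k)$ gives $-w(g_k-g_{k-w})-S_k\le R_k\le S_k$.

Since $g$ is concave, in both cases
$$-w(g_k-g_{k-w})-S_{k+w}\le R_k\le S_{k+w}.$$
The function $s(\eta V_k-\lambda_k)-R_k$ differs from the one in Lemma 1 by a constant that does not depend on $k$. Thus, for $w\le j\le k$,
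$$\max_x\,s(\eta V_k(x)-\lambda_k)\le we_j+w(g_j-g_{j-w})+2S_{k+w}.$$
Taking both signs of $s$ and dividing by $w$, we get
$$e_k\le e_j+(g_j-g_{j-w})+\frac{4D(k\eta+L)}w+4\eta D\qquad(1\le w\le j\le k).\tag{11}$$

**The first iterations.** Let $k_i=2^i\lceil L/\eta\rceil$. Suppose that $k\le k_1$, so that $k\eta+L\le3L+2\eta$, and take $w=\lceil\sqrt{6DL/\eta}\,\rceil$. If $w\le k$, we use (11) with $j=w$, together with $e_w+g_w\le2w\eta$. If $w>k$, we simply use $e_k\le w\eta$. In either case,
$$e_k\le2w\eta+\frac{12DL}w+12\eta D\le10\sqrt{\eta DL}+14\eta D .$$

**The later iterations.** Suppose that $k_i<k\le k_{i+1}$ with $i\ge1$, and let $\delta_i=g_{k_i}-g_{k_{i-1}}$. We use (11) with $j=k_i$ and $w=\lceil\alpha k_{i-1}\rceil$, where $\alpha\in(0,1]$. The concavity of $g$ and the bounds $\delta_i\le L\le\eta k_{i-1}$ give
$$g_j-g_{j-w}\le\frac{w\delta_i}{k_{i-1}}\le\alpha\delta_i+\eta,\qquad\frac{4D(k\eta+L)}w\le\frac{20\eta D}\alpha .$$
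Choosing $\alpha=\min\{1,\sqrt{20\eta D/\delta_i}\}$, with $\alpha=1$ if $\delta_i=0$, yields
$$e_k\le e_{k_i}+9\sqrt{\eta D\delta_i}+25\eta D .$$

Every $k$ satisfies $k\le k_{\ell_k}$, so we need this step for at most $\ell_k-1$ values of $i$. Since $\sum_i\delta_i\le L$, two applications of the Cauchy–Schwarz inequality give
$$e_k\le\big(10+9\sqrt{\ell_k-1}\big)\sqrt{\eta DL}+25\ell_k\eta D\le\sqrt{181\,\ell_k\eta DL}+25\ell_k\eta D\le\varepsilon_k .\qquad∎$$

### B.4 The proof of Corollary 1

Let $r'(x,a)=r(x,a)-(\eta V_k(x)-\lambda_k)/(k\eta)$. By (5), we have $k\eta\langle\mu,r'\rangle-D_C(\mu\|\pi_0)=\lambda_k-D_C(\mu\|\pi_k)$ on $\Delta$. With Theorem 1, this proves the first claim.

Taking $\mu=\mu_{\pi_k}$ in (5) gives
$$0\le D_C(\mu_{\pi_k}\|\pi_0)\le k\eta\rho(\pi_k)-\lambda_k+\varepsilon_k .$$
Together with (3), this proves the second claim. It also gives $k\eta(\rho^*-\rho(\pi_k))\le g_k+\varepsilon_k\le8L+32\ell_k\eta D$, which is the third.

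The fourth claim follows from (1), because $\eta\operatorname{sp}(r+PV_k)\le\eta+2\varepsilon_k$. ∎

## Appendix C. The lower bounds

### C.1 The proof of Theorem 2

**The construction.** In this proof, set
$$\zeta=e^{-b},\quad\delta=\frac bN,\quad K=\Big\lceil\frac{4b}\eta\Big\rceil,\quad k_i=2^iK,\quad k=k_{N+1},\quad w=\Big\lfloor K\sqrt{\frac{\eta D}{8\delta}}\Big\rfloor .$$
Then $k\le10\cdot2^Nb/\eta$. For a large enough $C$, the assumption on $b$ therefore ensures that $1\le w\le K$, that $2k+2\le e^b$, and that $k\zeta\le\sqrt\eta/144$.

The states form two corridors, $x_0,\dots,x_k$ and $y_0,\dots,y_k$. Each state has a *type* in $\{0,\dots,N\}$. The state $x_j$ has type $0$ if $j\le k_1$, and type $i\ge1$ if $k_i<j\le k_{i+1}$. The state $y_j$ has the same type as $x_j$, unless $k_i<j\le k_i+2^iw$ for some $1\le i\le N$. In that case it has type $i-1$, and we call it *altered*.

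A state of type $i$ has the following actions.

- *Next* lowers the index in the corridor by one, or stays put at index $0$. It has reward $1-\delta/(\eta k_i)\in[3/4,1]$ and initial probability $(1-2\zeta)e^{-i\delta}$.
- *Wait* stays put. It has reward $0$ and initial probability $\zeta$.
- For each state $z$, a *jump* moves to $z$ with probability $1/D$ and otherwise moves like *next*. Jumps have reward $0$ and share the remaining initial probability equally. Their total probability is at least $\zeta$, with equality for type $0$.

The jumps make the diameter at most $D$. We have $L=b+\log(2k+2)\in[b,2b]$. Hence $k\eta/L\in[4\cdot2^N,10\cdot2^N]$, so $\ell_k$ lies in the stated range.

Define $\psi_i(l)=l\eta-\delta(i+l/k_i)$, so that *next* has weight $\pi_0e^{l\eta r}=(1-2\zeta)e^{\psi_i(l)}$ in $T_l$. We have
$$\psi_i(l)-\psi_{i-1}(l)=\delta\,(l/k_i-1).$$
Thus $\Psi(l)=\max_i\psi_i(l)$ is attained by type $0$ when $l\le k_1$, and by type $i$ when $k_i\le l\le k_{i+1}$.

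**An upper bound on all values.** At a state of type $i$,
$$\sum_a\pi_0e^{l\eta r}\le1-e^{-i\delta}+e^{\psi_i(l)}\le(1+\zeta)e^{\Psi(l)} .$$
For $l\ge K$, the last inequality holds because $\Psi(l)\ge\psi_0(l)\ge3b$. For $l\le K$, the ratio of the middle expression to $e^{\psi_0(l)}$ is convex in $l$, equals $1$ at $l=0$, and is at most $1+\zeta$ at $l=K$. It follows from (5) that
$$\max U_j\le\sum_{l=1}^j\Psi(l)+j\zeta.\tag{12}$$

**The values along the corridors.** Fix a corridor $z\in\{x,y\}$ and an offset $o\in\{0,1\}$. For $o\le j\le k$, let
$$E_j=U_{j-o}(z_j)-\sum_{l=o+1}^j\psi_{\mathrm{type}(z_l)}(l-o).$$
Then $E_o=0$. We claim that $|E_j-E_{j-1}|\le3\zeta$ for $j>o$. Keeping only the action *next* in the recursion for $U_{j-o}(z_j)$ gives $E_j-E_{j-1}\ge\log(1-2\zeta)\ge-3\zeta$.

For the other direction, let $G=\max U_{j-1-o}-U_{j-1-o}(z_{j-1})$. By (12) and the bound just proved,
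$$G\le4k\zeta+\sum_{l=o+1}^{j-1}\big(\Psi(l-o)-\psi_{\mathrm{type}(z_l)}(l-o)\big).$$
Only altered states contribute to the sum. Each contributes at most $\delta w/K$, and at most $2jw/K$ of them have index below $j$. Hence $G\le1$ if $j\le k_1$, and in general $G\le1+2j\delta(w/K)^2\le1+j\eta D/4$.

Write $\psi=\psi_{\mathrm{type}(z_j)}(j-o)$ and $F=\exp(\psi+U_{j-1-o}(z_{j-1}))$, and consider the sum over actions that defines $e^{U_{j-o}(z_j)}$.

- *Next* contributes $(1-2\zeta)F$.
- *Wait* contributes at most $\zeta e^{U_{j-o}(z_j)}$, because $U_{j-1-o}\le U_{j-o}$.
- The jumps contribute at most their total initial probability times $e^{G/D-\psi}F$. If $j\le k_1$, this is at most $e\zeta F$. If $j>k_1$, then $j\eta\ge8b$ and $\psi\ge\frac34(j-1)\eta-b$, so $G/D-\psi\le2+b-j\eta/2\le-b$. In both cases the contribution is at most $3\zeta F$.

Therefore $E_j-E_{j-1}\le\log\frac{1+\zeta}{1-\zeta}\le3\zeta$, as claimed.

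**Comparing the corridors.** We subtract the estimates of $U_{k-o}(z_k)$ for $o=0$ and $o=1$. Each $\psi_i$ is affine and $\psi_0(0)=0$, so
$$\Big|\eta V_k(z_k)-\eta\sum_{l=1}^kr(z_l,\textit{next})\Big|\le6k\zeta .$$
The rewards in the two corridors differ only at the altered states. Hence
$$\eta V_k(x_k)-\eta V_k(y_k)\ge\sum_{i=1}^N2^iw\,\frac\delta{k_i}-12k\zeta=\frac{bw}K-12k\zeta\ge\frac{\sqrt{N\eta Db}}6-\frac{\sqrt\eta}{12}\ge\frac{\sqrt{N\eta Db}}{12},$$
where we used $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

The point masses at $(x_k,\textit{wait})$ and $(y_k,\textit{wait})$ belong to $\Delta$, so (6) gives $d(\pi_k,\hat\pi_k)\ge\sqrt{N\eta Db}/24$. On the other hand, $\ell_k\le5N$, $L\le2b$ and $N\eta D\le b$ imply that $\varepsilon_k\le170\sqrt{N\eta Db}$. ∎

### C.2 The proof of Theorem 3

The MDP consists of a hub and two corridors of $n$ states each, called *high* and *low*. In a corridor state, one action advances and the other two return to the first state of that corridor. Advancing from the last state leads to the hub. At the hub, the action *stay* loops with reward $1$, and the actions *high* and *low* enter the first state of the corresponding corridor. Entering or acting in the high corridor pays $1/2$, and entering or acting in the low corridor pays $0$. The diameter is at most $2n$, and $\rho^*=1$.

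Consider a full-support policy $\pi$ with average reward $\rho$. Let $\tau_{\rm high}$ and $\tau_{\rm low}$ be the expected return times to the hub when the corresponding action is chosen there. The advantages at the hub are
$$A_{\rm stay}=1-\rho,\qquad A_{\rm high}=(\tfrac12-\rho)\,\tau_{\rm high},\qquad A_{\rm low}=-\rho\,\tau_{\rm low}.$$
They average to zero under $\pi$. Since $A_{\rm stay}\le1$ and $A_{\rm low}\le0$, it follows that $A_{\rm high}\ge-\pi(\mathrm{stay})/\pi(\mathrm{high})$.

Let $\theta_k=\log\big(\pi_k(\mathrm{stay})/\pi_k(\mathrm{high})\big)$ at the hub. By (1), whenever $\theta_k\le0$,
$$\theta_{k+1}=\theta_k+\eta(A_{\rm stay}-A_{\rm high})\le\theta_k+2\eta .$$

Under the uniform policy, both return times equal $\tau=\sum_{i=0}^n3^i>3^n$. Its average reward is $(1+\tau/2)/(1+2\tau)\le1/3$. Thus $\theta_0=0$ and $\theta_1\le\eta(1-\tau/6)$. By induction,
$$\theta_k\le\eta(2k-1-\tau/6)\le0\qquad(1\le k\le\tau/12).$$
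For $0\le k\le\tau/12$, the action *stay* therefore has probability at most $1/2$. All other rewards are at most $1/2$, so $\rho(\pi_k)\le3/4$. The bound on the distance follows from (7).

To make the MDP unichain, redirect every transition from a corridor state to the hub with the same small probability. If this probability is small enough, then $\tau\ge3^n$ and the diameter is at most $2n+1$. The argument is otherwise unchanged. ∎

### C.3 The proof of Theorem 4

The states are $0,\dots,m-1$. Every action at a state $j\ge1$ moves to $j+1\bmod m$ with reward $0$. At state $0$, one action stays with reward $3/4$, and $B=\lceil16m(1+8/\eta)\rceil$ other actions move to state $1$ with reward $1$. Every policy reaches state $0$, so the MDP is unichain. We have $\rho^*=3/4$, whereas never staying yields $1/m\le1/2$.

Let $p_k$ be the probability that $\pi_k$ stays at state $0$. Let $\Gamma$ be the unregularized Bellman operator of a policy that never stays. The function $\Gamma^s[0]$ has span at most $1$, and it is constant when $m$ divides $s$. Let $W_s$ be the value function of the algorithm after $s$ backups in total, so that $V_k=W_{km}$. We prove by induction that
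$$\operatorname{sp}\big(W_s-\Gamma^s[0]\big)\le\tfrac18 .\tag{13}$$

Suppose that (13) holds up to $s$, where $km\le s<(k+1)m$. For $j\le k$ we have $\operatorname{sp}(V_j)\le1/8$. The estimated advantage of staying over leaving is then
$$a_j=-\tfrac14+V_j(0)-V_j(1)\in\big[-\tfrac38,-\tfrac18\big].$$
The update (1) multiplies the odds of staying by $e^{\eta a_j}$. Hence $p_j$ is decreasing and $p_j\le e^{-j\eta/8}/B$ for $j\le k+1$.

The policy $\pi_{k+1}$ maximizes the penalized one-step objective built from $V_k$. Comparing it with $\pi_k$ shows that its penalty at state $0$ lies between $0$ and $(p_{k+1}-p_k)a_k\le3p_k/8$. At the other states the policy never changes, so the penalty is zero. Thus $W_{s+1}$ differs from $\Gamma[W_s]$ only at state $0$, and by at most
$$p_{k+1}\big|{-\tfrac14}+W_s(0)-W_s(1)\big|+\tfrac38p_k\le\big(\tfrac{11}8+\tfrac38\big)p_k\le2p_k .$$
The same estimate applies to each earlier backup, with the corresponding $p_j$. Since $\Gamma$ is nonexpansive in the span,
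$$\operatorname{sp}\big(W_{s+1}-\Gamma^{s+1}[0]\big)\le2m\sum_{j=0}^kp_j\le\frac{2m}{B(1-e^{-\eta/8})}\le\frac{2m(1+8/\eta)}B\le\frac18 .$$
This proves (13) for all $s$. Consequently $p_k\to0$ and $\rho(\pi_k)\to1/m\le\rho^*-1/4$. ∎
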